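# Disjunctive Programs and the Size of Cutting-Planes

Claude

*Autonomous unpublished manuscript*

**Summary:** Blair showed that a facial disjunctive program can be convexified in finitely many steps, one cut at a time, even if an opponent names both the extreme point to be removed and the disjunction that must justify the cut. We show that this cannot always be done with numbers of polynomial length. There are programs with \(n\) variables, \(O(n)\) inequalities, complementarity constraints and bounded integer data on which every finitely convergent procedure of this kind, if its cuts are rational, can be forced to produce a cut with \(2^{\Omega(n)}\) binary digits. For bounded integer data, \(2^{O(n\log n)}\) digits always suffice.

## Introduction

A facial disjunctive program consists of a polytope \(P\subset\mathbb R^n\) and sets \(E_1,\dots,E_t\), called disjunctions, each a union of faces of \(P\). The feasible set is \(S=\bigcap_jE_j\). For \(Q\subset P\) we write

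\[
(1)\quad E(j,Q)=Q\cap E_j .
\]

Balas [1] proved that \(\operatorname{conv}(S)\) is obtained by replacing \(Q\) with \(\operatorname{conv}E(j,Q)\) for \(j=1,\dots,t\) in turn. Jeroslow [8] showed that finitely many single cuts suffice when an opponent selects the extreme points and the procedure selects the disjunctions. He asked whether the opponent could be given both choices.

In that game \(Q_0=P\). At step \(k\) the opponent names an extreme point \(z_k\) of \(Q_k\) and an index \(j_k\) with \(z_k\notin E_{j_k}\). The procedure answers with an inequality \(\alpha x\ge\beta\) such that

\[
(2)\quad \alpha z_k<\beta,\qquad \alpha x\ge\beta\ \text{ for all }x\in E(j_k,Q_k).
\]

Adding this inequality gives \(Q_{k+1}\). Blair [3] constructed a procedure under which every play is finite. He noted that its cuts might be hard to compute, and gave a second procedure based on linear programs. The cuts of the second procedure are valid on the part of \(Q_k\) in every face of \(P\) that misses \(z_k\), so they too satisfy (2).

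We ask how simple the cuts can be made, and show that their length must be exponential in the worst case. Only (2) is assumed. The cuts may be deep or shallow, they need not be facets, and they may depend on the whole history. In our examples \(\operatorname{conv}(S)\) is described by inequalities of polynomial length, and cuts of polynomial length suffice in Balas's order. The growth is thus caused by the opponent's choices.

Later convergence theorems, such as those of Sen and Sherali [10] and Balas, Ceria and Cornuéjols [2], concern suitably restricted cutting rules. Growth of coefficients in particular pure cutting-plane methods is well documented by experiment [11]. On the other hand, Chvátal–Gomory proofs and branching proofs can be rewritten with numbers of polynomial length [4, 5]. We know of no earlier lower bound on the length of the cuts that holds for all procedures in the game above. Forcing exponentially long numbers by repeated geometric multiplication is an old idea; see Goodman, Pollack and Sturmfels [6]. The difficulty here is that the procedure chooses every hyperplane and may try to spoil the multiplication.

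We first prove the upper bound, by a variant of Blair's method. We then describe the examples, study a single cut, and give the opponent's strategy.

## Preliminary Analysis

A *procedure* is any rule that answers each history of the game with a cut satisfying (2). It is *finitely convergent* if it admits no infinite play. Condition (2) is (18) of [3]. It is stronger than validity for \(S\), which would allow the facets of \(\operatorname{conv}(S)\) to be used at once.

**Lemma 1:** Against a finitely convergent procedure, the opponent can pass from any position \(Q\) to \(\operatorname{conv}E(j,Q)\). The extreme points of this polytope are the extreme points of \(Q\) that lie in \(E_j\).

**Proof:** The opponent names \(j\), with any extreme point outside \(E_j\), for as long as there is one. No point of \(E(j,Q)\) is lost, and at the end all extreme points lie in \(E(j,Q)\). The second assertion holds because \(E(j,Q)\) is a union of faces of \(Q\). Q.E.D.

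We call this *sweeping* the disjunction \(j\).

The *size* of a rational inequality is its binary encoding length. The vertex complexity and the facet complexity of a rational polyhedron in \(\mathbb R^n\) are each at most \(4n^2\) times the other [9, Theorem 10.2; see also 7]. Hence:

(3) If a polytope is defined by inequalities of size at most \(\sigma\), where \(\sigma\ge n\), then the convex hull of any set of its extreme points is defined by inequalities of size at most \(16n^4\sigma\).

Suppose \(P\) is so defined and the opponent simply sweeps \(1,\dots,t\) in turn. Each sweep ends at a convex hull of extreme points of \(P\), so cuts of size \(16n^4\sigma\) are enough.

## The Upper Bound Theorem

**Theorem 1:** If \(P\) is defined by rational inequalities of size at most \(\sigma\), where \(\sigma\ge n\), there is a finitely convergent procedure whose cuts have size at most \((16n^4)^{n+1}\sigma\).

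**Proof:** Following [3], let \(F_k\) be the smallest face of \(P\) containing \(z_k\), and let \(d_k=\dim F_k\). Let \(U_k\) be the union of the faces of \(P\) that miss \(z_k\). Let \(R_k\) be \(P\) together with the cuts from those earlier steps \(i\) for which \(d_i<d_k\). Since \(R_k\cap U_k\) is a union of faces of \(R_k\), (3) supplies a system defining its convex hull. We answer with a member of this system that \(z_k\) violates. This satisfies (2), because \(E(j_k,Q_k)\subset R_k\cap U_k\).

We must show that such a member exists. An earlier cut with \(d_i\ge d_k\) removed no point of \(Q_i\) lying in a face of \(P\) of dimension less than \(d_k\). Hence \(R_k\) and \(Q_k\) agree on these faces. Suppose \(z_k\) were a convex combination, with positive weights, of points of \(R_k\cap U_k\). These points would lie in proper faces of \(F_k\), hence in \(Q_k\). This is impossible, as \(z_k\) is extreme.

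By induction the cut at step \(k\) has size at most \((16n^4)^{d_k+1}\sigma\). There are finitely many inequalities of bounded size, and none can be used twice. Q.E.D.

## A Family of Complementarity Programs

The idea of the examples is as follows. Suppose an extreme point \(v\) is within \(\varepsilon\) of \(\operatorname{conv}E(j,Q)\), and has edges to two distant points that are \(\varepsilon'\) apart. A cut at \(v\) will normally cross these nearly parallel edges within about \(\varepsilon\) of \(v\). Of the two new extreme points, the one farther from \(v\) is then within about \(\varepsilon\varepsilon'\) of what remains of the other edge. Thus small numbers are multiplied.

The procedure could escape by tilting its cut along the two edges. We therefore offer it several directions, and use feasible points to ensure that it escapes in at most one. Sweeps clear away unwanted extreme points, so that each product can enter two later products. The exponents then grow like Fibonacci numbers, while the number of variables grows linearly.

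Fix \(m\ge1\). The coordinates of a vector \(y\in\mathbb R^n\) are of two kinds, *hubs* and *tags*. The hubs form disjoint *hub sets* \(A_g,B_g,C_g\) \((1\le g\le m)\), each with 32 elements. Put \(A=\bigcup_gA_g\). The *route* of \(u\in A_g\) is the list

\[
(4)\quad \{u\},\ A_{g-2},\ B_g,\ A_{g-1},\ C_g ,
\]

with \(A_{-1}\) and \(A_0\) omitted. For each \(u\in A\) and each hub \(h\) on its route there is a separate triple of tags \(T(h,u)\). Thus \(m\le n\le12480\,m\).

If \(h\in A\) and \(h\ne u\), the triple \(T(h,u)\) and its tags are *outgoing* from \(h\). Otherwise they are *seeded* at \(h\). A *fork* is a hub set or an outgoing triple. Distinct forks are disjoint.

Certain forks *guard* certain tags. Let \(u\in A_g\) and \(p\in T(h,u)\).

- If \(h\notin C_g\), then \(p\) is guarded by the set that follows the set containing \(h\) in (4).
- If \(h\in C_g\), then \(p\) is guarded by every triple outgoing from \(u\).

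Let \(e_i\) denote the unit vectors. Let \(K\) be the cone generated by

\[
(5)\quad e_p\qquad (p\text{ a tag}),
\]

\[
(6)\quad e_h+\tfrac14e_p\qquad (p\text{ seeded at }h),
\]

\[
(7)\quad e_i+e_{i'}-e_p\qquad (i\ne i'\text{ in one fork that guards }p).
\]

Each generator has positive coordinate sum, so \(P=\{y\in K:\sum_iy_i=1\}\) is a polytope.

For a coordinate \(i\), let \(D(i)\) be the smallest set that contains \(i\) and contains, with each of its tags, all forks guarding that tag. Put

\[
(8)\quad \varphi_i(y)=\sum_{l\in D(i)}y_l .
\]

Each \(\varphi_i\) is nonnegative on (5)–(7), and \(\varphi_h(y)=y_h\) for a hub \(h\). For every \(g\), every \(u\in A_g\) and every \(i\) with \(D(i)\cap A_g=\emptyset\), we impose the disjunction

\[
(9)\quad [u,i]:\qquad y_u=0\quad\text{or}\quad\varphi_i(y)=0 .
\]

These are \(O(n^2)\) complementarity constraints between linear functions that are nonnegative on \(P\). We call the resulting program \(\Pi_m\). Two facts about it will be used.

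(10) The vectors (5) and (7) satisfy every disjunction.

Indeed, such a vector with \(y_u\ne0\), \(u\in A_g\), has the form \(e_u+e_{u'}-e_p\), where \(u'\in A_g\) and \(A_g\) guards \(p\). A set \(D(i)\) that misses \(A_g\) contains none of \(u,u',p\).

(11) If \(p\in T(h,w)\) and \(w\in A_g\), then \(D(p)\) misses \(A_g\). If \(p\) is outgoing, then \(D(p)\) misses \(A\).

Indeed, an outgoing tag is guarded only by a \(B\)-set or a \(C\)-set. A tag seeded at a hub of \(C_g\) is guarded only by outgoing triples. Any other tag of \(T(h,w)\) is guarded only by a hub set on the route of \(w\), and this set is not \(A_g\).

**Lemma 2:** \(K\), and hence \(P\), is defined by \(O(n)\) inequalities with integer coefficients bounded by an absolute constant.

**Proof:** The dual cone \(K^*\) consists of the vectors \(\ell\) with

\[
(12)\quad \ell_p\ge0,\qquad 4\ell_h+\ell_p\ge0,\qquad \ell_i+\ell_{i'}\ge\ell_p ,
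\]

the indices ranging as in (5), (6) and (7).

We divide the tags into \(O(m)\) classes of bounded size. For each \(g\), the tags seeded in \(C_g\) and those outgoing from \(A_g\) together form a class. For each hub set, the seeded tags it guards, if any, form a class. By (4), each of the following lies within one class: the tags seeded in a given hub set; the tags guarded by a given hub set; an outgoing triple together with the tags it guards.

Let \(\ell\in K^*\). We split its restriction to a hub set \(H\) as \(\lambda+\mu\). If \(H\) guards nothing, take \(\mu=0\). Otherwise any two entries of \(\ell\) on \(H\) have nonnegative sum. If none is negative, take \(\lambda=0\). If \(\ell_{h_0}=-c<0\), take \(\lambda_{h_0}=-c\) and \(\lambda_h=c\) for \(h\ne h_0\); then \(\mu_{h_0}=0\) and \(\mu_h=\ell_h+\ell_{h_0}\) for \(h\ne h_0\).

In all cases \(\lambda_h\ge\min(\ell_h,0)\) and \(\mu\ge0\). If \(H\) guards \(p\), then also \(\lambda_h+\lambda_{h'}\ge0\) and \(\mu_h+\mu_{h'}\ge\ell_p\) for \(h\ne h'\).

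Give each class the entries of \(\ell\) on its own tags. For each \(H\), add \(\lambda\) to the class of the tags seeded in \(H\), and \(\mu\) to the class of the tags guarded by \(H\). The resulting vectors, one for each class, satisfy (12) and sum to \(\ell\). Each is supported on a bounded set of coordinates that depends only on the class.

So \(K^*\) is a sum of \(O(m)\) cones, each defined in boundedly many variables by inequalities with coefficients in \(\{0,\pm1,4\}\). Each such cone has boundedly many generators, which may be taken to be bounded integer vectors. Q.E.D.

## The Effect of a Single Cut

Fix a finitely convergent procedure for \(\Pi_m\). We identify each position \(Q\subset P\) with the cone it generates, and extreme points with extreme rays. A cut \(\alpha y\ge\beta\) becomes \(a(y)\ge0\), where \(a(y)=\alpha y-\beta\sum_iy_i\). By (10), every cut is nonnegative on (5) and (7).

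A family of nonnegative vectors is *compatible* if the union of their supports contains at most one coordinate from each fork. A *frame* for \(Q\) is a family \((x_p)_{p\in L}\) of nonnegative vectors, indexed by a set \(L\) of tags and each compatible by itself, such that

(13) the \(p\)-th coordinate of \(x_p\) is positive, and its other coordinates in \(L\) are zero;

(14) every compatible subfamily generates a face of \(Q\).

In particular each \(x_p\) is an extreme ray of \(Q\). A frame remains a frame if some tags are *discarded* from \(L\).

**Lemma 3:** Let \(x_p=e_h+\frac14e_p\) if \(p\) is seeded at \(h\), and \(x_p=e_p\) if \(p\) is outgoing. These vectors form a frame for \(K\).

**Proof:** Only (14) needs proof. Given a compatible subfamily, define \(\ell\) as follows.

| | hub | seeded tag | outgoing tag |
|---|---|---|---|
| in the support of the subfamily | \(-1\) | \(4\) | \(0\) |
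| not in the support | \(8\) | \(5\) | \(6\) |

Among the vectors (5) and (6), \(\ell\) vanishes on the subfamily and is positive on the rest. On a vector (7), its value is at least \(-1+8-6\) if the fork is a hub set. It is at least \(0+6-5\) if the fork is a triple, since triples guard only seeded tags. Q.E.D.

The next lemma shows how the opponent carries a frame across a cut.

**Lemma 4:** Let \((x_q)_{q\in L}\) be a frame for \(Q\), let \(u\in A\), and suppose that \(v=x_p\) is its only member with \(y_u>0\). Suppose the opponent names \(v\) and \([u,p]\) and receives the cut \(a\). Let \(M,N\) be disjoint subsets of \(L-\{p\}\) such that

(i) for \(q\in M\), \(\{v,x_q\}\) is compatible and \(a(x_q)>0\);

(ii) for each \(q\in N\) with \(\{v,x_q\}\) compatible, there is a disjunction \([u,i]\) such that \(\varphi_i\) is positive at \(x_q\) and zero at \(v\) and at all \(x_r\), \(r\in M\).

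After the disjunctions in (ii) are swept, the vectors \(x_q\) \((q\in N)\) and

\[
(15)\quad x'_q=v+\eta_qx_q,\qquad \eta_q=|a(v)|/a(x_q)\qquad(q\in M)
\]

form a frame for the resulting cone \(Q'\).

**Proof:** Again only (14) needs proof. Each \(x_q\) with \(q\ne p\) has \(y_u=0\), so it lies in \(Q'\). Consider a compatible subfamily of the new family, indexed by \(M_0\cup N_0\), where \(M_0\subset M\) and \(N_0\subset N\). If \(M_0\) is empty, it generates a face of \(Q\) contained in \(Q'\), and hence a face of \(Q'\).

Otherwise \(v\) and the \(x_q\), \(q\in M_0\cup N_0\), have the same joint support as the subfamily. They therefore generate a face \(\Phi\) of \(Q\), and by (13) they are linearly independent. The extreme rays of \(\Phi\cap\{a\ge0\}\) are these \(x_q\), together with the vectors \(v+(|a(v)|/a(x_q))x_q\) for which \(a(x_q)>0\).

By (ii) and Lemma 1, the sweeps delete the vectors of the second kind with \(q\in N_0\), and keep all the others. Thus the face \(\Phi\cap Q'\) of \(Q'\) is generated by the \(x_q\) \((q\in M_0\cup N_0)\) and the \(x'_q\) \((q\in M_0)\).

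Take a linear function equal to \(-1\) at \(v\), to \(1/\eta_q\) at \(x_q\) for \(q\in M_0\), and to \(0\) at \(x_q\) for \(q\in N_0\). It is nonnegative on these generators, and vanishes exactly on those in our subfamily. Q.E.D.

We call an application of Lemma 4 a *move* by \(u\). During the play the hubs of \(A\) will be *retired*, one set at a time. Once \(u\) is retired, no disjunction \([u,i]\) is named again.

A vector is *settled* if it lies in the current cone and has \(y_u=0\) for each unretired \(u\in A\). A settled vector satisfies all disjunctions named later. Hence all later cuts are nonnegative on it, and it stays settled. The vectors (5) are settled, as are nonnegative combinations of settled vectors.

A *tip of order \(f\)* at an unretired \(u\in A\) is a frame vector \(v=x_p\), with \(p\) in some \(T(h,u)\), such that \(v-e_u\) is settled and

\[
(16)\quad v+\theta e_{p'}=v'+o,\qquad 0<\theta\le2^{-f-1},\qquad v_p\le2^{-f-1}.
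\]

Here \(p'\in T(h,u)\), \(o\) is settled, \(v'\) lies in the current cone, \(v'-e_u\) is settled, and \(\varphi_p(v')=0\). By (11), \([u,p]\) is a disjunction. It is violated by \(v\) and satisfied by \(v'\) and \(o\). Moves by other hubs do not remove \(v'\), since \(v'_w=0\) for every unretired \(w\in A-\{u\}\).

A *pair of order \(f\)* at \(h\) for \(u\) consists of two frame vectors

\[
(17)\quad x_{p_i}=z+\varepsilon_ie_{p_i},\qquad 0<\varepsilon_i\le2^{-f-1}\qquad(i=1,2),
\]

where \(p_1,p_2\in T(h,u)\) and \(z-e_h\) is settled.

**Lemma 5:** Let \(v=x_p\) be a tip of order \(f\) at \(u\), and let \(a\) be the answer to \(v\) and \([u,p]\). Call a coordinate \(i\) *high* if \(a(e_i)\ge2^f|a(v)|\).

(a) In each fork that guards \(p\), at most one coordinate is not high.

(b) Let \(x_{p_1},x_{p_2}\) be settled and form a pair of order \(f'\) for \(u\) at a high hub \(h\). Then \(a\) is positive on both. If the move is completed with \(p_1,p_2\in M\), and \(\varphi_{p_1}(x'_{p_2})=\varphi_{p_2}(x'_{p_1})=0\), then one of \(x'_{p_1},x'_{p_2}\) is a tip of order \(f+f'\) at \(u\).

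(c) Let \(p_1,p_2\in T(u,w)\) be high, with \(x_{p_i}=e_{p_i}\). If the move is completed with \(p_1,p_2\in M\), then \(x'_{p_1},x'_{p_2}\) form a pair of order \(f-1\) at \(u\) for \(w\).

**Proof:** Since \(a(v')\ge0\) and \(a(o)\ge0\), (16) gives \(a(e_{p'})\ge2^{f+1}|a(v)|\). A fork guarding \(p\) also guards \(p'\). By (7), any two of its coordinates satisfy \(a(e_i)+a(e_{i'})\ge a(e_{p'})\). This proves (a).

In (b), the vector \(x_{p_i}-e_h\) is settled, so \(a(x_{p_i})\ge a(e_h)>0\). Writing \(\eta_i\) for \(\eta_{p_i}\), we get \(\eta_i\le2^{-f}\). Number the tags so that \(\eta_1\ge\eta_2\). From (15) and (17),

\[
(18)\quad x'_{p_1}+\eta_1\varepsilon_2\,e_{p_2}=x'_{p_2}+\big[(\eta_1-\eta_2)x_{p_2}+\eta_1\varepsilon_1e_{p_1}\big].
\]

The bracket is settled, and so are both vectors \(x'_{p_i}-e_u\). By (13), the \(p_1\)-th coordinate of \(x'_{p_1}\) is \(\eta_1\varepsilon_1\). Both \(\eta_1\varepsilon_1\) and \(\eta_1\varepsilon_2\) are at most \(2^{-f-f'-1}\), so \(x'_{p_1}\) satisfies (16) with order \(f+f'\).

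In (c) we again have \(\eta_{p_i}\le2^{-f}\), so (17) holds with \(z=v\) and order \(f-1\). Q.E.D.

## The Lower Bound Theorem

**Theorem 2:** There is a constant \(c>0\) such that the following holds for all large \(m\). Against any finitely convergent procedure for \(\Pi_m\) satisfying (2), the opponent has a play in which

(a) some named point \(z_k\) is within distance \(2^{-2^{cn}}\) of \(\operatorname{conv}E(j_k,Q_k)\);

(b) if the cuts are rational, some cut has size at least \(2^{cn}\).

**Proof:** We describe the strategy, check that the lemmas apply to each move, and then compute the orders.

*The strategy.* Start with the frame of Lemma 3, and call all hubs *active*. For each \(u\in A\), discard two tags of \(T(u,u)\). The remaining vector is a tip of order 1, because

\[
(e_u+\tfrac14e_p)+\tfrac14e_{p'}=(e_u+\tfrac14e_{p'})+\tfrac14e_p .
\]

Every hub of \(B_g\) or \(C_g\) has a pair of order 1 for each \(u\in A_g\), given by any two tags of the corresponding triple.

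The play has stages \(g=1,\dots,m\). The *phases* of stage \(g\) are, in order: a visit to \(B_g\); a visit to \(A_{g-1}\), if \(g>1\); a visit to \(C_g\); and a launch from \(A_g\), after which \(A_g\) is retired. We stop just before the launch of stage \(m\).

In a *visit* to \(H\), the visitors are the active hubs \(u\in A\) that have \(H\) on their route. Each in turn names its tip and makes a move. Its set \(M\) consists of the tags of the pairs for \(u\) at the active high hubs of \(H\). The other tags of the triples \(T(h,u)\), \(h\in H\), are discarded, and \(N\) is the rest of \(L-\{p\}\).

Each hub makes its visits in the order (4), so \(H\) guards the tag of each visitor's tip. By Lemma 5(a), at most one hub of \(H\) fails to be high for a given visitor. There are at most 64 visitors. Provided \(H\) has at least 16 active hubs, some active \(h^*\in H\) is therefore high for all but at most four visitors.

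The opponent *selects* such an \(h^*\) after all visitors have moved. Each exceptional visitor \(u\) becomes inactive, and all tags of the triples \(T(\cdot,u)\) and \(T(u,\cdot)\) are discarded. Each other visitor keeps just one of the vectors created by its move, namely the tip that Lemma 5(b) obtains from the pair at \(h^*\). A set \(A_g\) supplies visitors to at most four visits, so at least 16 hubs of every hub set do remain active.

In the *launch* from \(A_g\), each active \(u\in A_g\) in turn names its tip and makes a move. Every triple outgoing from \(u\) guards the tag of this tip, and so contains two high tags. For each active \(w\), two high tags of the outgoing triple \(T(u,w)\), if there is such a triple, are put in \(M\), and the third is discarded. Again \(N\) is the rest. By Lemma 5(c), this supplies the pairs needed for the later visit to \(A_g\).

*Supports.* Each frame vector has at most one *place*. An initial vector seeded at \(h\) has place \(h\), an initial outgoing vector has none, and a vector (15) has place \(u\). A vector is positive in the coordinate of its place. Let \(Z\) consist of the hubs selected so far and the tags of the tips named so far.

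By induction from (15), at the start of each phase

\[
(19)\quad \operatorname{supp}(x_q)\subset Z\cup\{q\}\cup\{\text{the place of }x_q\}.
\]

A vector created during a visit to \(H\) has one further coordinate, a hub of \(H\). It is kept at the end of the visit only if that hub enters \(Z\). No vector has its place in \(H\) once the visit to \(H\) is over, so no place belongs to \(Z\).

The *phase of a fork* is the visit to it if it is a hub set, and the launch from \(A_g\) if it is a triple outgoing from \(A_g\). The phase of \(A_m\) is regarded as later than all others. The set \(Z\) contains at most one coordinate of each fork, and contains none until the phase of that fork is over.

*The hypotheses of Lemmas 4 and 5.* Consider a move by \(u\in A_l\) with tip \(v=x_p\), where \(p\) is now counted in \(Z\). Let \(H\) be the set being visited, with \(H=\emptyset\) in a launch. The supports of \(v\) and of the \(x_r\), \(r\in M\), lie in

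\[
W=Z\cup\{u\}\cup H\cup M .
\]

The tip is the only frame vector with place \(u\), and \(u\notin Z\cup H\). So it is the only one with \(y_u>0\). We claim:

(20) If a frame vector \(x_q\) has its place in \(H\) or has no place, then \([u,q]\) is a disjunction and \(D(q)\cap W\subset\{q\}\).

Indeed, either \(q\) is outgoing, or \(H\) is \(B_l\) or \(C_l\) and \(q\in T(h,w)\) with \(w\in A_l\). In both cases \(D(q)\) misses \(A_l\), by (11). Moreover, by (4) and the order of the phases, \(D(q)-\{q\}\) is a union of forks whose phases come after the present one. Such forks miss \(Z\), \(H\) and \(M\). This proves (20).

For (i) of Lemma 4, let \(q\in M\). The joint support of \(v\) and \(x_q\) lies in \(Z\cup\{u,q,h\}\), where \(h\) is the place of \(x_q\), if it has one. No two of \(u,q,h\) share a fork. The forks of \(u\) and \(h\) have no selected hub yet, and no tag in the triple of \(q\) has been named. Hence \(\{v,x_q\}\) is compatible. Also \(a(x_q)>0\), by Lemma 5.

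For (ii), let \(q\in N\). There are three cases.

- If \(x_q\) has its place in \(H\) or has no place, use \([u,q]\). This works by (20), since \(q\notin W\).
- If its place is in \(A_l\), then \(\{v,x_q\}\) is not compatible, and nothing is required.
- If its place is any other hub \(w\), use \([u,w]\). This works since \(w\notin W\).

For Lemma 5(b), the vectors of a pair used in a visit are settled, since all hubs of \(A\) in \(Z\cup H\) are retired. The support of \(x'_{p_2}\) lies in \(W-\{p_1\}\), so \(\varphi_{p_1}(x'_{p_2})=0\) by (20). The same holds with the tags exchanged. Thus the strategy can be carried out.

*The orders.* Let \(f_g\) be the order of the tips at the active hubs of \(A_g\) after the visit to \(C_g\). The initial tip and the visits to \(B_g\) and \(C_g\) each contribute 1. A visit to \(A_i\) contributes \(f_i-1\). Hence

\[
(21)\quad f_1=3,\qquad f_2=5,\qquad f_g=f_{g-1}+f_{g-2}+1\quad(g\ge3).
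\]

It follows that \(f_m\ge(3/2)^m\).

Finally, the opponent names a tip \(v=x_p\) at an active \(u\in A_m\), together with \(j=[u,p]\). By (16), \(v+\theta e_{p'}\) lies in the cone over \(\operatorname{conv}E(j,Q)\). The coordinate sum \(s\) of \(v\) is at least \(v_u=1\), so

\[
\Big\|\frac vs-\frac{v+\theta e_{p'}}{s+\theta}\Big\|=\frac{\theta}{s+\theta}\,\Big\|\frac vs-e_{p'}\Big\|\le2\theta\le2^{-f_m}.
\]

Since \(n\le12480\,m\), this gives (a).

For (b), clear denominators in the cuts. A cut of size \(\sigma\) then has integer coefficients of absolute value at most \(2^\sigma\). Let \(\Gamma\) be the largest absolute value of a coefficient in these cuts and in the system of Lemma 2. The current cone is defined by integer rows with entries of absolute value at most \(2\Gamma\).

By Cramer's rule, the extreme ray \(v\) is proportional to an integer vector with entries at most \((2n\Gamma)^n\). But \(v_u=1\) and \(0<v_p\le2^{-f_m}\). Therefore

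\[
(22)\quad \log_2\Gamma\ \ge\ \frac{(3/2)^m}{n}-\log_2(2n).
\]

The coefficients in Lemma 2 are bounded, so for large \(m\) the value \(\Gamma\) is attained by a cut. This gives (b). Q.E.D.

**Corollary:** For large \(m\), no rule for \(\Pi_m\) can always answer with a rational cut that satisfies (2) and has size less than \(2^{cn}\). Nor can a rule always answer with a cut satisfying (2) whose half-space is at distance more than \(2^{-2^{cn}}\) from \(z_k\).

**Proof:** Either rule would be finitely convergent. The first has finitely many cuts at its disposal. Under the second, the points \(z_k\) lie in a bounded set and are a fixed positive distance apart. Both therefore contradict Theorem 2. Q.E.D.

## Concluding Remarks

For programs in \(n\) variables with bounded integer data, the worst-case number of digits needed by the best procedure lies between \(2^{\Omega(n)}\) and \(2^{O(n\log n)}\). We do not know whether the logarithm is necessary. Our constant \(c\) is very small, and we have not tried to improve it.

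The opponent departs little from Balas's method. It names only \(O(n)\) tips, and every other step belongs to a complete sweep of one disjunction. A sweep, once finished, has created no extreme points. The growth comes from the new extreme points left behind by isolated cuts, which are also the cause of Blair's example of non-convergence.

Several cases are not covered. The proof uses the opponent's choice of disjunction, so it does not apply to Jeroslow's original game. It does not apply when \(z_k\) must optimize a fixed objective. It also uses disjunctions whose two faces intersect, which lets different parts of the construction share earlier results. The faces \(x_j=0\) and \(x_j=1\) are disjoint, and we do not know whether cuts of polynomial size suffice when all disjunctions are of that form.

Finally, Theorem 2 concerns the length of the cuts and not their number. Theorem 1 gives a doubly exponential bound on the number of steps. We do not know whether some procedure always finishes in a singly exponential number.
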